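\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{{\bar u}}
\newcommand{\mcJ}{\mathcal{J}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\codim}{\mathrm{codim\,}}

\title{{\bf Finite order conditions for local controllability\\ of generic and of analytic discrete-time systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study local controllability, with small variations of the control, of invertible discrete-time systems with $n$ states and an open control set in $\R^m$. For a generic smooth system with $n\ge2$ we give a necessary and sufficient condition of order $2n$, valid along every trajectory of length at least $(3n-3)/m$. The order in this condition cannot be lowered. For an arbitrary analytic system we prove that $N$-step local controllability at an equilibrium implies local stabilizability in finite time by a H\"older continuous $2N$-periodic feedback. In that case a finite jet of the system guarantees local controllability in $2N$ steps.
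\end{abstract}

\section{Introduction}

Consider a discrete-time control system
\[
\Sigma:\ \ \ x_t=f(x_{t-1},u_t),
\]
with $n$-dimensional state and $m$-dimensional control, and a trajectory of length $N$. The system is strongly locally controllable along the trajectory if arbitrarily small changes of the controls move the final state over a whole neighborhood.

For invertible systems Barbero-Li\~n\'an and Jakubczyk \cite{BJ} found second order conditions for this property, using the vector fields of \cite{JS}. If the linearization has corank one, an indefinite Hessian implies controllability and a definite one excludes it. This leaves the semidefinite case undecided, and they proposed a search for conditions of higher order. Many such conditions exist in continuous time (see e.g.\ \cite{Sus}), where Agrachev \cite{Agr} asked whether local controllability can be recognized in finitely many differentiations at all.

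In discrete time the answer is negative if the system is arbitrary and the trajectory is fixed (Section \ref{s-ex}). We give positive answers for two classes of invertible systems with open control set.

The first class consists of generic smooth systems with $n\ge2$. Let $F(v)$ be the displacement of the final state caused by a variation $v$ of the controls. We prove that along \emph{every} trajectory with $mN\ge 3n-3$ strong local controllability is equivalent to
\[
\liminf_{v\to0}\ |F(v)|/|v|^{2n}=0 .
\]
This is a condition on derivatives of order at most $2n$, however long the trajectory is. On a nonempty open set of systems no smaller exponent works. We also show that all these trajectories have corank at most one.

Generic corank one theorems in continuous time are due to Bonnard and Kupka \cite{BK} and to Chitour, Jean and Tr\'elat \cite{CJT}. In discrete time the size of the set of singular controls was studied by Sontag and Wirth \cite{SW} for analytic systems, and by Bochi and Gourmelon \cite{BG} for generic systems linear in the state. Those results do not decide controllability along a singular trajectory. Like the other genericity results, ours rests on transversality. The main difficulty is that a trajectory may use the same pair $(x,u)$ any number of times, so its steps cannot be perturbed independently.

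The second class consists of all analytic systems. Suppose that a trajectory splits into two pieces, along each of which $\Sigma$ is strongly locally controllable. We prove that controllability along the whole trajectory is guaranteed by a finite jet, and that a H\"older continuous feedback steers all nearby initial states exactly to its final point. At an equilibrium it follows that strong local controllability in some number of steps is \emph{equivalent} to local stabilizability in finite time by continuous periodic feedback.

The general stabilization theorems for discrete-time systems \cite{Han,KT} allow discontinuous feedback, which cannot be avoided in the time-invariant case \cite{MHER}. In continuous time Coron \cite{Cor} obtained continuous periodic feedback for $n\ge4$, assuming a rank condition and a steering control which depends continuously on the initial state. We borrow his idea of first compressing the states towards a curve, but need neither a continuous steering control nor a restriction on $n$. The passage from a power estimate to stability under high order perturbations has a continuous-time counterpart in \cite{Jaf}.

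The results on generic systems are stated in Section \ref{s-gen}, shown to be sharp in order in Section \ref{s-ex} and proved in Section \ref{s-proof}. Analytic systems are treated in Section \ref{s-an}.

\section{Preliminaries}\label{s-pre}

The system is given by a map $f:M\times U\to M$, and we write $f_u=f(\cdot,u)$. Our standing assumptions are:
\begin{itemize}
\item[(A1)] $M$ is a second countable smooth manifold of dimension $n$;
\item[(A2)] $U$ is an open subset of $\R^m$, $m\ge1$;
\item[(A3)] $f$ is of class $C^\infty$;
\item[(A4)] $df_u(x)$ is invertible for all $x$ and $u$.
\end{itemize}
Thus only local invertibility is required. Such maps form an open subset of the Baire space $C^\infty(M\times U,M)$, taken with the Whitney topology. A property holds for a \emph{generic} system if it holds on a residual part of this subset.

A trajectory is determined by $x_0$ and $\bu=(u_1,\dots,u_N)$. The pairs $z_t=(x_{t-1},u_t)$ are its \emph{steps}. Put $f_\bu=f_{u_N}\circ\dots\circ f_{u_1}$. Using charts around the states, define the germs at the origin
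\[
f_t(\xi,v_t)=f(x_{t-1}+\xi,u_t+v_t)-x_t,\qquad F(v)=f_{\bu+v}(x_0)-x_N,
\]
where $v=(v_1,\dots,v_N)\in\R^{mN}$. Following \cite{BJ}, we call $\Sigma$ \emph{strongly locally controllable} along the trajectory if $F$ is open at $0$, that is, maps every neighborhood of $0$ onto a neighborhood of $0$.

Write $df_t(0)=(A_t,B_t)$. A variation $v$ defines a solution of the linearized system
\begin{equation}\label{eq-lin}
\xi_t=A_t\xi_{t-1}+B_tv_t,\qquad \xi_0=0,
\end{equation}
and $dF(0)v=\xi_N$. We denote
\[
\zeta_t(v)=(\xi_{t-1},v_t),\qquad L=\mathrm{Im}\,dF(0),\qquad K=\ker dF(0).
\]
The \emph{corank} of the trajectory is $\codim L$, and the trajectory is \emph{singular} if its corank is positive. A covector $\lambda$ defines the adjoint sequence $p_N=\lambda$, $p_{t-1}=p_tA_t$. It lies in the annihilator $L^\perp$ if and only if $p_tB_t=0$ for all $t$.

Assume that the corank is one and fix a nonzero $\lambda\in L^\perp$. Let $y$ be the orthogonal projection of $F(v)$ on $L$, and let $w$ be that of $v$ on $K$. Then $(y,w)$ are local coordinates on $\R^{mN}$. Let $v(w)$ be the point with coordinates $(0,w)$, and define the \emph{reduced function} on $K$ by
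\[
h(w)=\lambda F(v(w))=Q(w)+O(|w|^3).
\]
Here $2Q=\lambda\,d^2F(0)|_K$ is the Hessian which is expressed through Lie brackets in \cite{BJ}.

\begin{prop}\label{p-red}
In corank one, $F$ is open at $0$ if and only if $h$ takes both signs in every neighborhood of $0$. For $r\ge1$, a bound $|F(v)|\ge c|v|^r$ with $c>0$ holds near $0$ if and only if such a bound holds for $h$.
\end{prop}

{\bf Proof.} After a linear change of coordinates in the target, $F=(y,\hat h(y,w))$ with $\hat h(0,w)=h(w)$. If $h$ takes both signs in a small ball then, for all small $y$, the values of $\hat h(y,\cdot)$ on this ball cover a fixed interval around $0$. If $h$ does not change sign, an open half of the axis $y=0$ is missed. Finally, $|F|$ is comparable to $|y|+|h(w)|$ and $|v|$ is comparable to $|y|+|w|$. \qed

\begin{prop}\label{p-pert}
Let $\tilde f_t=f_t+g_t+O(|(\xi,v_t)|^{j+1})$, where the $g_t$ are homogeneous polynomial maps of degree $j\ge2$. In corank one the reduced functions satisfy
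\[
\tilde h(w)=h(w)+\sum_{t=1}^Np_t\,g_t(\zeta_t(w))+O(|w|^{j+1}).
\]
\end{prop}

{\bf Proof.} Induction on the number of steps gives
\[
\tilde F(v)=F(v)+\sum_tA_N\cdots A_{t+1}\,g_t(\zeta_t(v))+O(|v|^{j+1}).
\]
Hence $\tilde v(w)-v(w)=O(|w|^j)$. Since $d(\lambda F)(0)=0$, replacing $v(w)$ by $\tilde v(w)$ changes $\lambda F$ by $O(|w|^{j+1})$. It remains to use $\tilde v(w)=w+O(|w|^2)$. \qed

\medskip
In particular, the $r$-jet of $h$ depends only on the $r$-jets of the $f_t$. If $f_t^{(2)}$ is the quadratic part of $f_t$, comparison with the linear parts gives
\begin{equation}\label{eq-Q}
Q(w)=\sum_{t=1}^Np_t\,f_t^{(2)}(\zeta_t(w)).
\end{equation}

\section{Local controllability of generic systems}\label{s-gen}

In the next two theorems a single residual set of systems serves for all lengths, all initial points and all control sequences.

\begin{thm}\label{t-main}
Let $n\ge2$. For a generic system satisfying (A1)--(A4), the following conditions are equivalent along every trajectory with $mN\ge3n-3$.
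\begin{itemize}
\item[(i)] $\Sigma$ is strongly locally controllable.
\item[(ii)] $\bu$ is not isolated among the $N$-step controls steering $x_0$ to $x_N$.
\item[(iii)] $\displaystyle\liminf_{v\to0}|F(v)|/|v|^{2n}=0$.
\end{itemize}
\end{thm}

\begin{remark}
Condition (iii) is independent of the charts, and $F$ can be replaced in it by its Taylor polynomial of degree $2n$. By the Tarski--Seidenberg theorem it is, for each $N$, a finite Boolean combination of polynomial inequalities in the Taylor coefficients. The coefficients can be computed from the first variation vector fields $Y^{ir}_\bu$ of \cite{BJ} by differentiating the identity $\partial f_\bu/\partial u_i^r=df_\bu\,Y_\bu^{ir}$. Here $\partial Y^{js}_\bu/\partial u_i^r$ equals $[Y_\bu^{ir},Y_\bu^{js}]$ for $i<j$ and vanishes for $i>j$.
\end{remark}

The proof also describes the singular trajectories.

\begin{thm}\label{t-sing}
Let $n\ge2$. A generic system satisfying (A1)--(A4) has the following properties.

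\noindent (a) Every trajectory with $mN\ge3n-3$ has corank at most one.

\noindent (b) For each $N$, the singular trajectories are covered by countably many smooth images of manifolds of dimension at most $2n-1$. Hence, if $mN\ge2n$, almost every $\bu\in U^N$ gives a nonsingular trajectory from every initial point.

\noindent (c) Suppose that a singular trajectory with $mN\ge3n-3$ has $E$ distinct steps and $m(N-E)\ge n$. Then $Q$ is either definite or takes both signs.
\end{thm}

By (c), the second order conditions of \cite{BJ} are generically necessary and sufficient along all sufficiently long constant trajectories. For general trajectories the order $2n$ is needed.

\begin{prop}\label{p-sharp}
Let $N\ge n\ge2$, $M=\R^n$ and $U=\R^m$. There is a nonempty open set of systems each of which has an $N$-step trajectory with the following properties. The system is not strongly locally controllable along it, although $\liminf_{v\to0}|F(v)|/|v|^r=0$ for all $r<2n$. Another system, with the same $(2n-1)$-jets at all the steps, is strongly locally controllable along it.
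\end{prop}

\section{Examples}\label{s-ex}

{\bf The order $2n$.} We prove Proposition \ref{p-sharp}. Write $x=(y,\eta)\in\R^{n-1}\times\R$ and $v_t=(a_t,b_t)\in\R\times\R^{m-1}$, and let $e_1,e_2,\dots$ be the standard basis vectors. Define $N$ maps by the increments
\[
\begin{array}{lll}
t=1: & \Delta y=a_1e_1, & \Delta\eta=s^{2n}+\sum_{i=1}^{n-1}y^is^i+|b_1|^2,\quad s=y^1+a_1,\\[3pt]
1<t<n: & \Delta y=a_te_t, & \Delta\eta=|b_t|^2,\\[3pt]
t=n: & \Delta y=a_ne_1, & \Delta\eta=\sum_{i=1}^{n-1}(y+a_ne_1)^i\,(y^1)^{n-1+i}+|b_n|^2,\\[3pt]
t>n: & \Delta y=0, & \Delta\eta=a_t^2+|b_t|^2,
\end{array}
\]
where $y^i$ and $(y+a_ne_1)^i$ denote components. Choose distinct $u_1,\dots,u_N$. Cut-off functions of $u$ give a system $f(y,\eta,u)=(y+\alpha(u),\eta+\beta(y,u))$ which equals the $t$-th map when $u=u_t+v_t$ and $v_t$ is small. Each $f_u$ is a diffeomorphism of $\R^n$.

Start from $(y_0,0)$. As coordinates on the controls take $s=y_0^1+a_1$, the final value $y_N$, and the vector $b$ formed by all $b_t$ and by the $a_t$ with $t>n$. Then
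\[
\eta_N=s^{2n}+\sum_{i=1}^{n-1}y_0^i\,s^i+\sum_{i=1}^{n-1}y_N^i\,s^{n-1+i}+|b|^2 .
\]
For a nearby system these are still coordinates. The function $\eta_N$ has a nondegenerate local minimum in $b$, with value $g(s,y_0,y_N)$. Consider the $2n-1$ equations $\partial_s^jg=0$, $1\le j\le2n-1$, in the $2n-1$ unknowns $(s,y_0,y_N)$. For the original system the origin is a solution with invertible Jacobian. So every nearby system has a solution close to the origin, and $\partial_s^{2n}g>0$ there.

This solution gives a trajectory of corank one at which $\eta_N$ has a local minimum for fixed $y_N$. Thus $F$ is not open. Varying $s$ by $\sigma$, with $y_N$ fixed and $b$ minimizing, gives a smooth curve of variations with first component $a_1=\sigma$ and with $F=O(\sigma^{2n})$. This proves the claim on the lower limits.

The projection $w(\sigma)$ of this curve on $K$ has first component $\sigma+O(\sigma^2)$, and $h(w(\sigma))=O(\sigma^{2n})$. For $u$ near the first control $\tilde u_1$ of the trajectory, add $(u^1-\tilde u_1^1)^{2n-1}e_n$ to $f$. The covector $p_1$ is close in direction to $d\eta$, so $p_1e_n\ne0$. By Proposition \ref{p-pert}, the new reduced function equals $(p_1e_n)\sigma^{2n-1}+O(\sigma^{2n})$ at $w(\sigma)$. It changes sign, and Proposition \ref{p-red} applies. \qed

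\medskip
\noindent{\bf A system for which no order suffices.} Let $M=\mathbb C$, $u=(a,b,c)\in\R^3$ and
\begin{equation}\label{eq-bad-ex}
f(x,u)=x+(a^2+b^2+\mathrm{i}c)^2 .
\end{equation}
The expression in parentheses covers a neighborhood of $0$ in the closed right half-plane. Hence the system is strongly locally controllable along the one-step trajectory $x_0=0$, $u_1=0$. Adding $c^{2k}$ inside the parentheses preserves the $2k$-jet, but then no negative real number can be reached in one step. Since $mN=3n-3$ here, genericity cannot be dropped from Theorem \ref{t-main}.

\section{Proofs for generic systems}\label{s-proof}

The \emph{pattern} of a trajectory is its length together with the list of equalities among its states and among its steps. The distinct states are the vertices, and the distinct steps are the edges, of a connected directed graph, in which $z_t$ leads from $x_{t-1}$ to $x_t$. Let $V$ and $E$ be their numbers and put $b=E-V+1\ge0$. We identify an edge $e$ with the set of times at which it is used. If $d_e$ is the number of these times, then $\sum_ed_e=N$.

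If $b=0$, no state is repeated. If $b=1$, there are $i\ge0$, $\ell\ge1$ and $k\ge0$ such that all the equalities follow from
\begin{equation}\label{eq-cycle}
x_{t+\ell}=x_t\quad(i\le t\le i+k),\qquad z_{t+\ell}=z_t\quad(i<t\le i+k).
\end{equation}
Indeed, the first repeated state closes a cycle and makes $b=1$. After that every new edge must lead to a new vertex. So the trajectory follows the cycle and, once it leaves, repeats no state. We put $I=\{i+1,\dots,i+k+\ell\}$.

Assign to each vertex a chart from a fixed countable atlas. The \emph{data} of the trajectory are the Taylor polynomials of degree $2n+1$ of the germs $f_t$, one for each edge. For a given pattern, let $\mcJ$ be the space of all such families of polynomial maps, without constant terms and with invertible matrices $A_e$. The objects of Section \ref{s-pre} are defined for elements of $\mcJ$ in the same way. All subsets of $\mcJ$ used below are described by first order formulas over $\R$, so they are semialgebraic.

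Call a nonzero $\lambda\in L^\perp$ \emph{free} if, for every edge $e$, the covectors $p_t$, $t\in e$, are linearly independent. Call it \emph{periodic} if $b=1$, $k\ge1$ and there is $\mu\ne0$ with $p_{t+\ell}=\mu p_t$ for $i\le t\le i+k$.

\begin{lemma}\label{l-trans}
Fix a pattern and a semialgebraic set $\mcB\subset\mcJ$. For a generic system, the trajectories with this pattern and with data in $\mcB$ are covered by countably many smooth images of manifolds of dimension at most
\begin{equation}\label{eq-dim}
mE+n(1-b)-\codim\mcB .
\end{equation}
If this number is negative, there are no such trajectories.
\end{lemma}

\begin{lemma}\label{l-first}
(a) The data admitting a free covector have codimension at least $mN-n+1$. Those admitting a periodic covector have codimension at least $mE$.

\noindent (b) For a generic system and any trajectory, every nonzero $\lambda\in L^\perp$ is free or periodic. If $mN\ge3n-3$, then $\dim L^\perp\le1$.
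\end{lemma}

In the next two lemmata we fix the linear parts of the data, of corank one and with $K\ne0$, and a nonzero $\lambda\in L^\perp$. Codimension is taken in the vector space of the remaining coefficients.

\begin{lemma}\label{l-free}
If $\lambda$ is free, then the data for which
\begin{equation}\label{eq-bad}
h(w)\ge-C|w|^{2n+2}\ \text{ near $0$, for some $C$,}\qquad \liminf_{w\to0}h(w)/|w|^{2n}=0
\end{equation}
have codimension at least $2n$.
\end{lemma}

\begin{lemma}\label{l-per}
If $\lambda$ is periodic, then the data for which $Q$ is nonnegative and degenerate have codimension at least one.
\end{lemma}

{\bf Proof of Lemma \ref{l-trans}.}
Split $\mcB$ into finitely many smooth submanifolds. Fix one of them and a choice of charts. Consider the $E$-tuples of $(2n+1)$-jets with distinct sources. Such a tuple involves $2E$ points of $M$, namely the targets and the state components of the sources. The pattern identifies them to $V$ points, which imposes $n(2E-V)$ equations. Together with the condition on the derivatives this defines a submanifold of codimension at least $n(2E-V)+\codim\mcB$.

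By the multijet transversality theorem \cite[Ch.~II, Theorem 4.13]{GG}, the $E$-fold jet extension of a generic $f$ is transversal to any given submanifold. Its domain has dimension $E(n+m)$, so the preimage has dimension at most \eqref{eq-dim}. Only countably many choices were made. \qed

\medskip
There are countably many patterns, so we may apply the lemma to all of them at once.

\medskip
{\bf Proof of Lemma \ref{l-first}.}
We use two counts. Let $\Lambda$ be a $c$-dimensional space of covectors at time $N$. Denote by $\Lambda_t$ its transports by the adjoint equation, and put $P_e=\sum_{t\in e}\Lambda_t$. These spaces depend only on $\Lambda$ and the matrices $A_e$. The inclusion $\Lambda\subset L^\perp$ imposes $m\dim P_e$ independent linear equations on each $B_e$. Hence, for given integers $r_e$, the data admitting such a $\Lambda\subset L^\perp$ with all $\dim P_e\ge r_e$ have codimension at least
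\begin{equation}\label{eq-count1}
m\sum_er_e-c(n-c).
\end{equation}

Next let $b=1$, so that $V=E$. An \emph{invariant field of rank $r$} assigns to each vertex $x$ an $r$-dimensional space $S_x$ of covectors so that $S_{x'}A_e=S_x$ and $S_{x'}B_e=0$ for every edge $e$ from $x$ to $x'$. A given assignment imposes $E\,(r(n-r)+mr)$ independent linear equations on the data, and the assignments form a manifold of dimension $Vr(n-r)$. So the data admitting an invariant field of rank $r$ have codimension at least
\begin{equation}\label{eq-count2}
mrE .
\end{equation}
Part (a) follows from \eqref{eq-count1} with $c=1$, $r_e=d_e$, and from \eqref{eq-count2} with $r=1$.

For (b), take first $c=1$ and $r_e=1$. The bound \eqref{eq-dim} becomes $n(2-b)-1$. Thus the singular trajectories of a generic system have $b\le1$. By \eqref{eq-count2} and Lemma \ref{l-trans}, we may also assume that no trajectory with $b=1$ carries an invariant field of rank $r\ge2$.

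Let $\Lambda\subset L^\perp$ have dimension $c\ge1$. We claim that either
\begin{equation}\label{eq-span}
\dim P_e\ge d_e+c-1\quad\text{for all }e,
\end{equation}
or $\Lambda$ is a line spanned by a periodic covector. Suppose that \eqref{eq-span} fails at $e$. Then $d_e\ge2$, so $e$ lies on the cycle \eqref{eq-cycle}. Let $t$ be its first time and put $C=A_{t+\ell}\cdots A_{t+1}$. The spaces
\[
S_j=\Lambda_t+\Lambda_{t+\ell}+\dots+\Lambda_{t+(j-1)\ell}=\Lambda_t+\Lambda_tC^{-1}+\dots+\Lambda_tC^{1-j},\qquad 1\le j\le d_e,
\]
cannot increase strictly at each stage. So $S_j=S_{j+1}$ for some $j\le d_e-1$, and $S_j$ is $C$-invariant. Transport it around the cycle. Every edge $e'$ of the cycle is used at least $d_e-1\ge j$ times, and the transported space at its head is the sum of the $\Lambda_s$ over its first $j$ times $s$. This space therefore annihilates $B_{e'}$. We have obtained an invariant field on the cycle, which is itself a trajectory with $b=1$. Hence $\dim S_j=1$, and the claim follows.

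For $c=1$ the claim is the first assertion of (b). For $c=2$ it allows us to use \eqref{eq-count1} with $r_e=d_e+1$. The bound \eqref{eq-dim} is then at most
\[
mE+n-\big(m(N+E)-2(n-2)\big)=3n-4-mN,
\]
which is negative if $mN\ge3n-3$. \qed

\medskip
{\bf Proof of Lemma \ref{l-free}.}
By a \emph{coordinate} we mean one of the functions $\phi=\pm v_t^r$, restricted to $K$. Let $t\in e$. Since $\lambda$ is free, there is a vector $a$ with $p_ta=1$ and $p_sa=0$ for the other $s\in e$. Let $D_{\phi,j}$ be the change of data which adds $(\pm v^r)^ja$ to the polynomial of the edge $e$. By Proposition \ref{p-pert}, adding $\delta D_{\phi,j}$ and any terms of higher degree changes $h$ by $\delta\phi^j+O(|w|^{j+1})$.

We cover the set \eqref{eq-bad} by finitely many semialgebraic pieces. Each piece will meet every coset of a certain $2n$-dimensional subspace in at most one point. It then injects into the quotient space, so its codimension is at least $2n$. Note that \eqref{eq-bad} forces $Q\ge0$, with a nonzero null space $Z$.

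\smallskip
\noindent{\bf Case I:} $\dim Z\ge2$. There are coordinates $\phi_1,\phi_2$ such that $(\phi_1,\phi_2)$ maps $Z$ onto $\R^2$. The cones $K_\phi=\{w\in K:\phi(w)=\max_{t,r}|w_t^r|\}$ cover $K$. So there is also a coordinate $\phi$ with $K_\phi\ne\{0\}$ and
\begin{equation}\label{eq-cone}
\liminf_{w\to0,\ w\in K_\phi}h(w)/\phi(w)^{2n}=0 .
\end{equation}
Each triple $(\phi_1,\phi_2,\phi)$ defines a piece. For it we use the subspace with basis
\[
D_{\phi_1,2},\ D_{\phi_2,2},\ D_{\phi,3},\ \dots,\ D_{\phi,2n}.
\]

Let two data of the piece lie in one coset. Then $\tilde Q=Q+\delta_1\phi_1^2+\delta_2\phi_2^2$. Evaluation at a null vector of $Q$ with $(\phi_1,\phi_2)=(1,0)$ gives $\delta_1\ge0$. A similar null vector of $\tilde Q$ gives $\delta_1\le0$. Thus $\delta_1=0$, and likewise $\delta_2=0$. If the data were different, we would have $\tilde h=h+\delta\phi^j+O(|w|^{j+1})$ with $3\le j\le2n$ and, after exchanging them if necessary, $\delta>0$. The lower limit \eqref{eq-cone} for $\tilde h$ would then be positive, a contradiction.

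\smallskip
\noindent{\bf Case II:} $\dim Z=1$. Each coordinate $\phi$ defines a piece, by the condition $\phi|_Z\ne0$. The form $Q$ is positive definite on $\ker\phi$. So on the hyperplanes $\phi=s$ the function $h$ has a smooth curve $w(s)$ of nondegenerate local minima, with $w(0)=0$. Put $g(s)=h(w(s))$. Near $0$ we have
\[
h(w)\ge g(s)+c\,|w-w(s)|^2,\qquad s=\phi(w),\quad c>0 .
\]
Suppose that the first nonzero Taylor term of $g$ has degree $j\le2n+1$. The first condition in \eqref{eq-bad} forces $j$ to be even and the coefficient to be positive. Then $h(w)\ge c'|w|^{2n}$ with $c'>0$, contrary to the second condition. Hence $g(s)=O(s^{2n+2})$ throughout the piece.

Use the subspace with basis $D_{\phi,2},\dots,D_{\phi,2n+1}$. Two different data of the piece in one coset would satisfy $\tilde h=h+\delta\phi^j+O(|w|^{j+1})$ with $\delta\ne0$ and $j\le2n+1$. Both curves of minima are $O(s)$, so $\tilde g=g+\delta s^j+O(s^{j+1})$. This is again a contradiction. \qed

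\medskip
{\bf Proof of Lemma \ref{l-per}.}
It suffices to show that the set has empty interior. Let $Q\ge0$ be degenerate. Given an edge $e$, a vector $a$ and a quadratic form $q$ on $\R^{n+m}$, add $qa$ to the polynomial of $e$. By \eqref{eq-Q} this changes $Q(w)$ by
\begin{equation}\label{eq-change}
\sum_{t\in e}(p_ta)\,q(\zeta_t(w)).
\end{equation}
If this sum is nonzero at a null vector of $Q$, then arbitrarily small multiples of the change, of a suitable sign, destroy nonnegativity.

For a nonzero $w\in K$ let $t_0$ and $t_1$ be the first and last times with $\zeta_t(w)\ne0$. Choose a nonzero null vector with the smallest $t_1-t_0$, and write $\zeta_t=\zeta_t(w)$. If $t_0$ or $t_1$ is outside $I$, its edge is used only once and $q=|\cdot|^2$ works. The same form works at the edge of $t_0$ if $\mu>0$. So assume that $\mu<0$ and $t_0,t_1\in I$. We claim that the vectors
\[
\zeta_{t_0+j\ell},\qquad 0\le j\le(t_1-t_0)/\ell,
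\]
are linearly independent. Then \eqref{eq-change} is nonzero for the edge of $t_0$, a vector $a$ with $p_{t_0}a\ne0$, and the square of a linear form which equals $1$ on $\zeta_{t_0}$ and $0$ on the other vectors.

Suppose that $\sum_jc_j\zeta_{t_0+j\ell}=0$ is a nontrivial relation. Since $\zeta_{t_0}\ne0$, there is a smallest $j_0\ge1$ with $c_{j_0}\ne0$. We have $\xi_{t_0-1}=0$ and $\xi_{t_1}=0$. Hence $(\zeta_t)_{t\ge t_0}$, continued by zero after $t_1$, solves the $\ell$-periodic linear system which agrees with the recursion \eqref{eq-lin} on $I$. So does
\[
\zeta_t'=\sum_{j\ge1}c_j\zeta_{t+j\ell},\qquad t\ge t_0 .
\]
The vector $\zeta'_{t_0}=-c_0\zeta_{t_0}$ has zero state component. Moreover, $\zeta'_t=0$ for $t>t_1-\ell$, and $\zeta'_{t_1-j_0\ell}=c_{j_0}\zeta_{t_1}\ne0$. Thus $\zeta'$, continued by zero before $t_0$, comes from a nonzero $w'\in K$.

The delay of $\zeta'$ by $\ell$ steps is still supported in $I$, so it comes from some $w''\in K$. Formula \eqref{eq-Q} gives $Q(w'')=\mu Q(w')$. As $Q\ge0$ and $\mu<0$, we get $Q(w')=0$. This contradicts the choice of $w$. \qed

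\medskip
{\bf Proof of Theorem \ref{t-sing}.}
Part (a) is contained in Lemma \ref{l-first}. By Lemmata \ref{l-trans} and \ref{l-first}, the trajectories with a periodic covector form a countable set, and for those with a free covector the dimension is at most
\[
n(2-b)-1-m(N-E)\le2n-1 .
\]
This proves (b). In (c) we have $E<N$, so $b\ge1$ and the left side is negative. Thus $\lambda$ is periodic. By Lemmata \ref{l-first} and \ref{l-per}, the corank one data with a periodic $\lambda$ and a nonnegative degenerate $Q$ have codimension at least $mE+1$. By Lemma \ref{l-trans} they do not occur for a generic system. This applies to both $\lambda$ and $-\lambda$, which gives (c). \qed

\medskip
{\bf Proof of Theorem \ref{t-main}.}
The corank is at most one, and $mN\ge3n-3>n$. In corank zero $F$ is a submersion with fibers of positive dimension, so (i)--(iii) all hold.

In corank one $\dim K\ge2$, so punctured balls in $K$ are connected. If (i) holds, then $h$ takes both signs in each small punctured ball and therefore vanishes somewhere in it. This gives (ii), which clearly implies (iii).

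Suppose that (iii) holds and (i) fails. By Proposition \ref{p-red} we can choose the sign of $\lambda$ so that $h\ge0$ near $0$, and then \eqref{eq-bad} holds. This condition depends only on the $(2n+1)$-jet of $h$, hence only on the data. It makes $Q$ nonnegative and degenerate, so $\lambda$ is not periodic, by the preceding proof. Thus $\lambda$ is free. By Lemmata \ref{l-first} and \ref{l-free}, such data have codimension at least
\[
(mN-n+1)+2n>mE+n(1-b).
\]
Lemma \ref{l-trans} excludes them for a generic system. \qed

\section{Analytic systems and stabilization}\label{s-an}

We now assume that $M$ and $f$ are real analytic. There is no genericity assumption and no restriction on $n$ or on the corank. The results concern only the germs $f_t$.

\begin{thm}\label{t-an}
Let $\Sigma$ be analytic and satisfy (A1)--(A4). Suppose that, for some $0<N_1<N$, it is strongly locally controllable both along the first $N_1$ steps of a trajectory and along the remaining $N-N_1$ steps. Then the following hold.

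\noindent (a) There are H\"older continuous maps $k_t$, defined near $x_{t-1}$ and with $k_t(x_{t-1})=u_t$, such that the feedback $k_1,\dots,k_N$ steers every state near $x_0$ to $x_N$.

\noindent (b) $F$ has a H\"older continuous local right inverse which vanishes at $0$.

\noindent (c) There is $r$ such that every smooth system with the same $r$-jets as $f$ at $z_1,\dots,z_N$ is strongly locally controllable along the whole trajectory.
\end{thm}

System \eqref{eq-bad-ex} shows that a single controllable piece is not enough.

\begin{thm}\label{t-eq}
Let $\Sigma$ be analytic, satisfy (A1)--(A4), and let $f(x^*,u^*)=x^*$. The following conditions are equivalent.
\begin{itemize}
\item[(i)] For some $N$, $\Sigma$ is strongly locally controllable along the constant trajectory $(x^*,u^*)$ of length $N$.
\item[(ii)] For some $r$ and $N'$, every smooth system with the same $r$-jet at $(x^*,u^*)$ is strongly locally controllable along the constant trajectory of length $N'$.
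\item[(iii)] For some $T$, there is a continuous $T$-periodic feedback $k_t$, defined near $x^*$ and with $k_t(x^*)=u^*$, whose closed loop map over one period sends a neighborhood of $x^*$ to $x^*$.
\end{itemize}
If (i) holds, one can take $N'=T=2N$ and a H\"older continuous feedback.
\end{thm}

By continuity, the equilibrium in (iii) is also Lyapunov stable.

We call a set or a map \emph{definable} if it is globally subanalytic. This class contains the semialgebraic sets and the restrictions of analytic maps to compact boxes, and it is closed under first order definitions. We use the following facts \cite{vdD,DM}.
\begin{itemize}
\item[(D1)] Dimension is preserved by definable bijections and is additive for products. A definable $X\subset\R^n$ has dimension $n$ if and only if it has interior points. If $X\neq\emptyset$, then $\dim(\overline X\setminus X)<\dim X$.
\item[(D2)] A definable map on $W\subset\R^n$ is continuous on a definable set $O\subset W$, open in $\R^n$, with $\dim(W\setminus O)<n$.
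\item[(D3)] Each point of $\overline X\setminus X$ is the limit of a continuous definable curve in $X$. A definable function of $s>0$ is constant or strictly monotone for small $s$. If it is positive, it exceeds some power $s^p$ for small $s$.
\item[(D4)] A continuous definable map on a compact set is H\"older continuous.
\end{itemize}

Write the system along the trajectory as $\xi_t=f_t(\xi_{t-1},v_t)$. Let $\Omega_\varepsilon$ be the set of the states $\xi_{N_1}$ of all its solutions with $\xi_0=\xi_N=0$ and $|v|<\varepsilon$. Norms are Euclidean.

\begin{lemma}\label{l-loops}
Under the assumptions of Theorem \ref{t-an}, $\Omega_\varepsilon$ has interior points for every $\varepsilon>0$.
\end{lemma}

\begin{lemma}\label{l-feed}
Let $f_1,\dots,f_N:\R^n\times\R^m\to\R^n$ be continuous definable maps with $f_t(0,0)=0$. Suppose that every $\Omega_\varepsilon$ has interior points. Then there is a H\"older continuous feedback $v_t=k_t(\xi_{t-1})$, defined near $0$ and with $k_t(0)=0$, which gives $\xi_N=0$ for all small $\xi_0$.
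\end{lemma}

{\bf Proof of Lemma \ref{l-loops}.}
Let $\Phi(\xi,w)$ be the state at time $N$ reached from $\xi$ at time $N_1$ with the control $w$. By (A4), $A=\partial_\xi\Phi(0,0)$ is invertible. So $\Phi(G(w),w)=0$ defines an analytic germ $G$ with $G(0)=0$, and
\[
\Phi(0,w)=-A(w)G(w),\qquad A(w)=\int_0^1\partial_\xi\Phi(\theta G(w),w)\,d\theta,\qquad A(0)=A .
\]
We show that $Z_\delta=G(\{|w|<\delta\})$ has interior points for every small $\delta>0$.

Let $a\in\R^n$. Since $\Phi(0,\cdot)$ is open at $0$, there are $w_j\to0$ with $\Phi(0,w_j)=-Aa/j$ for large $j$. Then $jG(w_j)\to a$. Consequently $\R^n\times\{0\}\subset\overline X\setminus X$, where
\[
X=\{(a,s):\ s>0,\ sa\in Z_\delta\}.
\]
By (D1), $n<\dim X=\dim Z_\delta+1$, so $Z_\delta$ has interior points.

The states reached from $0$ at time $N_1$ with controls of norm less than $\varepsilon/2$ form a neighborhood of $0$. For small $\delta\le\varepsilon/2$ it contains $Z_\delta$, and then $Z_\delta\subset\Omega_\varepsilon$. \qed

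\medskip
{\bf Proof of Lemma \ref{l-feed}.}
The steering control of least energy is a feedback, but it may be discontinuous. We use the first $N_1$ steps to push all small states into a thin region on which it is continuous.

\emph{Step 1: least energy.} For $N_1\le t<N$, let $W_t$ be the set of states at time $t$ which can be steered to $0$ at time $N$. For $\xi\in W_t$ the steering sequences of least norm form a nonempty compact set. Let $\omega_t(\xi)$ be its lexicographically smallest element, and let $\kappa_{t+1}(\xi)\in\R^m$ be the first control in $\omega_t(\xi)$. These maps are definable and vanish at $0$. The remaining controls in $\omega_t(\xi)$ form the sequence $\omega_{t+1}$ of the next state. Otherwise, replacing them by that sequence would lower the norm, or keep the norm and lower the lexicographic order. Thus the feedback $\kappa$ reproduces the control $\omega:=\omega_{N_1}$.

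\emph{Step 2: a curve.} By (D2), $\omega$ is continuous on an open definable set $O\subset W_{N_1}\setminus\{0\}$ with $\dim(W_{N_1}\setminus O)<n$. Every $\Omega_\varepsilon$ meets $O$, and $|\omega|<\varepsilon$ on $\Omega_\varepsilon$. Let $F_1$ be the endpoint map of the first $N_1$ steps, starting from $0$. The origin then lies in the closure of the set
\[
\{(v,\omega(F_1(v))):\ F_1(v)\in O\}.
\]
By (D3) there is a continuous definable curve $v(s)$, $0\le s\le s_0$, with $v(0)=0$ and
\[
y(s):=F_1(v(s))\in O\quad(s>0),\qquad \lim_{s\to0}\omega(y(s))=0 .
\]

\emph{Step 3: the first $N_1$ steps.} Let $\gamma_t(s)$ be the state reached from $0$ at time $t$ with the control $v(s)$. Let $\tau$ be the last time for which $\gamma_\tau$ vanishes identically near $s=0$. Then $0\le\tau<N_1$. After decreasing $s_0$, the functions $|\gamma_t(s)|$, $\tau<t<N_1$, are strictly increasing. Let $\sigma_t$ be their inverses, extended to $[0,\infty)$ by the constant $s_0$. Put
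\[
k_t=0\quad(t\le\tau),\qquad k_{t+1}(\xi)=v_{t+1}(\sigma_t(|\xi|))\quad(\tau<t<N_1).
\]

It remains to choose $k_{\tau+1}$. Let $\Psi(\xi,s)$ be the state at time $N_1$ obtained from $\xi$ at time $\tau$ by applying $v_{\tau+1}(s)$ and then the feedback just defined. This map is continuous and definable, and $\Psi(0,s)=y(s)$. For each $s>0$ the conditions
\begin{equation}\label{eq-horn}
\Psi(\xi,s)\in O,\qquad |\omega(\Psi(\xi,s))-\omega(y(s))|<s
\end{equation}
hold on some ball $|\xi|<\rho$. The largest such $\rho\le1$ is a positive definable function of $s$. By (D3) there are $p\ge1$ and $s_1>0$ such that \eqref{eq-horn} holds whenever $0<s\le s_1$ and $|\xi|\le s^p$. On the ball $D=\{|\xi|\le s_1^p\}$ put
\[
k_{\tau+1}(\xi)=v_{\tau+1}(|\xi|^{1/p}),\qquad \psi(\xi)=\Psi(\xi,|\xi|^{1/p}).
\]
The map $\psi$ is continuous and $\psi(0)=0$. By \eqref{eq-horn}, $\omega\circ\psi$ is continuous on all of $D$, including the origin. The maps $k_1,\dots,k_{N_1}$ are H\"older continuous near $0$ by (D4).

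\emph{Step 4: the remaining steps.} For $\xi\in D$ and $N_1\le t<N$, let $\psi_t(\xi)$ be the state at time $t$ reached from $\psi(\xi)$ with the control $\omega(\psi(\xi))$. Each $\psi_t$ is continuous and definable. By Step 1, $\kappa_{t+1}\circ\psi_t$ is a component of $\omega\circ\psi$, so it is continuous too. Since $D$ is compact, $\psi_t:D\to\psi_t(D)$ is a quotient map. Hence the restriction of $\kappa_{t+1}$ to the compact set $\psi_t(D)\ni0$ is continuous. By (D4) it is H\"older continuous, with some constant $C$ and exponent $\alpha\le1$. Extend it componentwise by
\[
k_{t+1}^r(\xi)=\min_{\xi'\in\psi_t(D)}\big(\kappa_{t+1}^r(\xi')+C|\xi-\xi'|^\alpha\big).
\]
A small initial state arrives in $D$ at time $\tau$. From time $N_1$ on, its closed loop solution follows the maps $\psi_t$, and it ends at $0$. \qed

\medskip
{\bf Proof of Theorem \ref{t-an}.}
Compose each $f_t$ with the retraction of $\R^{n+m}$ onto a small box around the origin. This gives continuous definable maps with the same germs. Lemmata \ref{l-loops} and \ref{l-feed} yield (a), because closed loop solutions with small $\xi_0$ stay in the boxes.

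The time-reversed system, given by the local inverses of the maps $f_t(\cdot,v_t)$, is also analytic. For small $\varepsilon$ it has the same sets $\Omega_\varepsilon$. By Lemma \ref{l-feed}, a H\"older continuous feedback steers it from any small $y$ at time $N$ to $0$ at time $0$. The controls used form a H\"older continuous map $v(y)$ with $v(0)=0$ and $F(v(y))=y$. This proves (b).

Let $\alpha$ be the exponent of this map and choose $r$ with $\alpha(r+1)>1$. A system with the same $r$-jets has $\tilde F=F+O(|v|^{r+1})$, so $\tilde F(v(y))=y+o(|y|)$. By Brouwer's theorem, the image of a small ball $|y|\le\delta$ under $\tilde F\circ v$ contains the ball of radius $\delta/2$. Hence $\tilde F$ is open at $0$. \qed

\medskip
{\bf Proof of Theorem \ref{t-eq}.}
If (i) holds, apply Theorem \ref{t-an} to the constant trajectory of length $2N$ and repeat the feedback periodically. This gives (ii) and (iii). Clearly (ii) implies (i).

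Assume (iii). Every $x$ near $x^*$ is steered to $x^*$ in $T$ steps, with controls tending to $u^*$ as $x\to x^*$. This means that the time-reversed system is strongly locally controllable in $T$ steps. By Theorem \ref{t-an}(a), the reversed system steers every $x$ near $x^*$ to $x^*$ in $2T$ steps, again with controls tending to $u^*$. Read forwards, this is (i) with $N=2T$. \qed

\begin{remark}
Lemma \ref{l-feed} uses neither invertibility nor differentiability. Suppose that $f$ is only continuous and semialgebraic. Suppose also that every state near an equilibrium can be reached from it, and steered to it, in $N$ steps with controls tending to $u^*$ as the state tends to $x^*$. Then the lemma gives (iii) with $T=2N$.
\end{remark}

\begin{example}
Consider the system $f(x,u)=x+(u,u^3)$ on $\R^2$, taken from \cite{MHER}. No continuous time-invariant feedback makes the origin asymptotically stable. Indeed, the zeros of such a feedback are fixed points, so it would have constant sign in a punctured neighborhood of $0$. The first coordinate would then move away from $0$ on one side.

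For the constant trajectory of length $3$ at the origin, $K=\{w_1+w_2+w_3=0\}$ and
\[
h(w)=w_1^3+w_2^3+w_3^3=3w_1w_2w_3 .
\]
The Hessian vanishes, so second order conditions give no information. Since $h$ changes sign, the system is strongly locally controllable. By Theorem \ref{t-eq}, a H\"older continuous feedback of period $6$ stabilizes it locally in finite time.
\end{example}

\end{document}
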